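\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\L{\mathbb{L}}
\def\Mc{\mathcal{M}}
\def\Bc{\mathcal{B}}
\def\Rc{\mathcal{R}}
\def\Sbf{\mathbf{S}}
\def\1{\mathbf{1}}
\def\eps{\varepsilon}
\def\Ctn{\mathrm{C}}
\def\Aff{\mathrm{Aff}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
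\DeclareMathOperator{\dist}{dist}

\title{A short proof of the structure theorem for multi-dimensional martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De March's structure theorem states that each conditional distribution of an optimal martingale transport in $\R^d$ is carried by a set on which the partial gradient $c_x(x,\cdot)$ of the cost is affine, and that every nondegenerate compact set of this kind occurs. Its proof rests on quasi-sure duality and on the existence and regularity of dual optimizers on each irreducible component.

We give a proof which never solves the dual problem. An explicit formula shows that a Slater condition always holds locally, so that the Hahn--Banach theorem provides the only multipliers needed, on all components at once. We also show by counterexamples that two regularity assertions in the printed statement need a correction.

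\bigskip
\noindent{\bf Key words.} Martingale optimal transport, local structure, Slater condition, Lagrange multipliers.
\end{abstract}

\section{Introduction}

Martingale optimal transport arose in mathematical finance, where it gives the extreme option prices compatible with market data, see Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. One maximizes the expectation of a cost $c(X,Y)$ over the one-step martingales $(X,Y)$ with given marginals $\mu$ and $\nu$ on $\R^d$. By Strassen \cite{Strassen}, such martingales exist exactly when $\mu\preceq\nu$ in the convex order.

We are concerned with the conditional law of $Y$ given $X=x$ under an optimizer. On the line, it has at most two atoms for suitable costs, see Beiglb\"ock \& Juillet \cite{BJ} and Henry-Labord\`ere \& Touzi \cite{HT}. In higher dimension, Ghoussoub, Kim \& Lim \cite{GKL} treated the distance cost, and showed in several situations that this law lives on the extreme points of its closed convex support. The main theorem of De March \cite[Theorem 2.2]{DM} covers general costs: the law is carried by $\{c_x(x,Y)=A_x(Y)\}$ for some affine map $A_x$, and a converse holds.

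Formally, this equation is the first order condition in $x$ for the dual inequality
\[
\varphi(x)+\psi(y)+h(x)\cdot(y-x)\ge c(x,y).
\]
The difficulty is that an optimal triple $(\varphi,\psi,h)$ need not exist. In \cite{GKL}, triples are built from the monotonicity principle of \cite{BJ}, on the cells of a paving which depends on the optimizer, and are then regularized by a martingale Legendre transform. In \cite{DM}, they are imported, with their regularity, from the quasi-sure duality theory of \cite[Theorem 3.5 and Lemma 3.17]{DMdual}, which requires a compactness theory for tangent convex functions.

The proof below uses none of this. We keep the second marginal as a hard constraint, so that $\psi$ never appears, and we perturb the two other constraints on a small set of starting points only. Every small perturbation that is compatible with the irreducible components is feasible, by the explicit formula \eqref{eq:tilt}. One separation argument then gives $\varphi$ and $h$ on most of that set, which is enough to differentiate almost everywhere. Apart from textbook analysis, we only use the defining properties of the irreducible paving of De March \& Touzi \cite{DMT}. These do not involve the cost, and are already needed to state the theorem.

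Several ingredients have precedents. The closest work is that of Carlier, Malamut \& Sylvestre \cite{CMS}, who derive dual attainment from a global Slater condition in $\L^\infty$. They verify it for compactly supported irreducible marginals with $\supp\mu\subset\interior\conv\supp\nu$. Our observation is that a localized condition holds for \emph{all} marginals in convex order, and that it suffices here. Moving a barycenter by a bounded linear tilt is a known device, see Mattesini \& Wiesel \cite[Example 1.2 and Lemma 2.7]{MW} and their references. Finding multipliers in $(\L^\infty)^*$ and splitting off their singular part, in the sense of Yosida \& Hewitt \cite{YH}, is classical in stochastic programming, see Rockafellar \& Wets \cite{RW}. Finally, Steps 3 and 4 of Subsection \ref{sub:direct} adapt arguments of \cite{DM}, and Subsection \ref{sub:converse} is a shortened form of the construction given there.

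Section \ref{sec:main} states the theorem and the multiplier result behind it. Both are proved in Section \ref{sec:proofs}. Section \ref{sec:examples}, which the proofs do not use, justifies two corrections to the statement printed in \cite{DM}.

\medskip
\noindent{\bf Notation}\quad We write $(X,Y)$ for the coordinates of $\Omega:=\R^d\times\R^d$, and $\Aff_d$ for the affine maps of $\R^d$ into itself. For $y\in\R^d$ we set $\bar y:=(1,y)\in\R^{d+1}$. The symbols $\interior$, $\ri$, $\cl$, $\conv$, $\aff$ and $\supp$ stand for interior, relative interior, closure, convex hull, affine hull and closed support. Integrals are written $\P[f]:=\P[f^+]-\P[f^-]$, with $\infty-\infty=\infty$ as in \cite{DM,DMdual}, and $\P_x$ is the law of $Y$ given $X=x$ under $\P$. A function $f$ on a relatively open convex set $K$ is sub-differentiable at $x$ if $f(x')\ge f(x)+p\cdot(x'-x)+o(|x'-x|)$ as $x'\to x$ in $K$, for some $p$ parallel to $K$. A continuous cost $c$ is $\Ctn^{2,0}\cap\Ctn^{1,1}$ if $c_x$ exists and is $\Ctn^1$ in $(x,y)$.

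\medskip
\noindent{\bf The martingale optimal transport problem}\quad Let $\mu\preceq\nu$ be probability measures on $\R^d$ with finite first moments. The set $\Mc(\mu,\nu)$ consists of the couplings $\P$ of $\mu$ and $\nu$ with $\P[Y|X]=X$, and the problem is
\begin{equation}\label{eq:MOT}
\Sbf_{\mu,\nu}(c):=\sup_{\P\in\Mc(\mu,\nu)}\P[c].
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Main structure theorem}

The hypotheses refer to the irreducible paving of \cite[Theorem 2.1]{DMT}, which we take in the form recalled in \cite{DM}. It is a partition of $\R^d$ into relatively open convex components $I(x)\ni x$ such that, for some $\hat\P\in\Mc(\mu,\nu)$,
\begin{equation}\label{eq:paving}
\cl I(X)=\cl\conv\supp\hat\P_X\quad\mu\text{-a.s.},\qquad
\P[Y\in\cl I(X)]=1\quad\text{for all }\P\in\Mc(\mu,\nu).
\end{equation}
The map $\cl I$ is Borel for the Wijsman topology, the Polish topology on closed sets generated by the maps $K\mapsto\dist(z,K)$. Let $\eta$ be the law of $I(X)$, and $\mu_K$ the law of $X$ given $I(X)=K$.

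\begin{Assumption}\label{ass}
{\rm(i)} The cost $c:\Omega\to\R$ is upper semi-analytic, $\Sbf_{\mu,\nu}(c)<\infty$, and $c\ge\alpha(X)+\beta(Y)+\gamma(X)\cdot(Y-X)$ with $\alpha\in\L^1(\mu)$, $\beta\in\L^1(\nu)$ and $\gamma$ Borel.

\noindent{\rm(ii)} For $\eta$-a.e.\ $K$, the functions $c(\cdot,y)$, $y\in\cl K$, are sub-differentiable on $K$, and are locally Lipschitz on $K$ uniformly in $y$.

\noindent{\rm(iii)} For $\eta$-a.e.\ $K$, $\mu_K$ is absolutely continuous for the Lebesgue measure of $\aff K$.
\end{Assumption}

This is \cite[Assumption 2.1]{DM}, except that we need no uniformity in the sub-differentiability. It gives regularity along the components only. Accordingly, in part (i) below, $c_x(x,y)$ is the gradient at $x$ of the restriction of $c(\cdot,y)$ to $I(x)$. Its existence is part of the conclusion.

\begin{Theorem}[De March]\label{thm}
{\rm(i)} Let Assumption \ref{ass} hold. There is a family $(A_x)_{x\in\R^d}$ in $\Aff_d$ such that every optimizer $\P^*$ of \eqref{eq:MOT} satisfies, for $\mu$-a.e.\ $x$,
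\[
x\in\ri\conv\supp\P^*_x\qquad\text{and}\qquad\P^*_x\big[c_x(x,Y)=A_x(Y)\big]=1.
\]
If $c$ is continuous in $y$, then also $\supp\P_x^*\subset\{c_x(x,Y)=A_x(Y)\}$ for $\mu$-a.e.\ $x$.

\noindent{\rm(ii)} Let $x_0\in\R^d$, $A\in\Aff_d$, and let $S_0\subset\{c_x(x_0,Y)=A(Y)\}$ be compact with $x_0\in\interior\conv S_0$. Suppose that $c$ is $\Ctn^{2,0}\cap\Ctn^{1,1}$ near $\{x_0\}\times S_0$, and that $c_{xy}(x_0,y)-\nabla A$ is invertible for all $y\in S_0$. Then $S_0=\{y_1,\dots,y_k\}$ is finite, $k\ge d+1$, and there are marginals $\mu_0,\nu_0$ for which the unique optimizer of \eqref{eq:MOT} is
\begin{equation}\label{eq:graphs}
\P^*(dx,dy)=\mu_0(dx)\sum_{i=1}^k\lambda_i(x)\delta_{T_i(x)}(dy),
\end{equation}
where $T_i$ and $\lambda_i>0$ are $\Ctn^1$ on $\supp\mu_0\ni x_0$, and $T_i(x_0)=y_i$. The measure $\mu_0$ has a $\Ctn^\infty$ density. The measure $\nu_0$ has a continuous density, which is $\Ctn^1$ if $c_x$ is $\Ctn^2$ near $\{x_0\}\times S_0$.
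\end{Theorem}

\begin{Remark}
The statement printed in \cite{DM} differs from this one in two places, and cannot hold as it stands in either. First, it asserts the inclusion of the closed support with no continuity in $y$. This fails by Example \ref{ex:support}. The argument of \cite{DM} concerns a set of full measure, as here. Second, it asserts that the density of $\nu_0$ is always $\Ctn^1$. This fails by Example \ref{ex:density}, given that the weights $\lambda_i$ are positive, as they are in the proof and in the applications in \cite{DM}. The density constructed there contains the Jacobian of a $\Ctn^1$ map, and has the regularity stated above.
\end{Remark}

\subsection{Local Lagrange multipliers}

For $\P\in\Mc(\mu,\nu)$, we draw a second starting point $X'$ in the component of $X$, and record the gain from sending $X'$ rather than $X$ to $Y$:
\[
\P^\circ(dx,dy,dx'):=\P(dx,dy)\,\mu_{I(x)}(dx'),\qquad \Delta c:=c(X',Y)-c(X,Y).
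\]
Under $\P^\circ$, both $X$ and $X'$ have law $\mu$, and $I(X')=I(X)$. The next result replaces duality.

\begin{Proposition}\label{prop}
Under Assumption \ref{ass} {\rm(i)--(ii)}, $\mu$ is carried by a countable union of compact sets $F$, each equipped with a continuous map $\ell:F\to\R^{d+1}$ such that, for every optimizer $\P$ of \eqref{eq:MOT},
\begin{equation}\label{eq:mult}
\Delta c\le\big(\ell(X')-\ell(X)\big)\cdot\bar Y\qquad\P^\circ\text{-a.s.\ on }\{X,X'\in F\}.
\end{equation}
\end{Proposition}

\section{Proofs of the main results}\label{sec:proofs}

We write $\Sbf:=\Sbf_{\mu,\nu}(c)$. Under Assumption \ref{ass} (i), $c$ is universally measurable, and it is integrable under every $\P\in\Mc(\mu,\nu)$. Indeed, $\P[c^+]<\infty$ because $\Sbf<\infty$, and integrating the lower bound against $\P_x$ gives $\P_x[c^-(x,\cdot)]\le\P_x[c^+(x,\cdot)]-\alpha(x)-\P_x[\beta]$, which is $\mu$-integrable.

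\subsection{A local Slater condition}

For $b\in\L^\infty:=\L^\infty(\mu;\R^{d+1})$, let $\Mc_b$ be the set of probability measures $\Q$ on $\Omega$ with second marginal $\nu$, such that $c\in\L^1(\Q)$ and
\[
\Q\big[u(X)\bar Y\big]=\mu\big[u\,(\bar X+b)\big]\qquad\text{for all bounded Borel }u:\R^d\to\R.
\]
Thus $\Mc_0=\Mc(\mu,\nu)$. The first coordinate of $b$ perturbs the first marginal, and the others perturb the martingale condition. Let $W(x)$ be the linear span of $\{\bar y:y\in I(x)\}$. For a Borel set $E$, we consider the subspace
\[
\Bc_E:=\big\{b\in\L^\infty:\ b=0\text{ outside }E,\quad b(X)\in W(X),\quad\mu[b\,|\,I]=0\big\}.
\]

\begin{Lemma}\label{lem:slater}
The measure $\mu$ is carried by countably many Borel sets $E$ with the following property. For some $r>0$ and all $b\in\Bc_E$ with $\|b\|_\infty\le r$, there is $\Q\in\Mc_b$ such that $\Q[c]\ge\hat\P[c]-1$.
\end{Lemma}

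\begin{proof}
Consider the symmetric nonnegative matrix $\Sigma_x:=\hat\P_x\big[\bar Y\bar Y^t/|\bar Y|\big]$. Its kernel consists of the vectors which are $\hat\P_x$-a.s.\ orthogonal to $\bar Y$. By \eqref{eq:paving}, its range is therefore $W(x)$ for $\mu$-a.e.\ $x$, and its pseudo-inverse satisfies $\Sigma_x\Sigma_x^+w=w$ for $w\in W(x)$.

Let $E_n$ be the set of $x$ such that $\|\Sigma_x^+\|\le n/2$, and such that $|c(x',y)-c(x,y)|\le1$ for $\hat\P_x\otimes\mu_{I(x)}$-a.e.\ $(y,x')$ with $|x'-x|\le1/n$. These sets are $\mu$-measurable by Fubini's theorem, and their union carries $\mu$ by Assumption \ref{ass} (ii). Up to a null set, we cut $E_n$ into countably many Borel sets $E$ of diameter at most $r:=1/n$.

Fix such an $E$, and $b\in\Bc_E$ with $\|b\|_\infty\le r$. For $\mu$-a.e.\ $x\in E$ we can define $m_x:=\mu_{I(x)}[\,\cdot\,|E]$ and $z(x):=m_x[\bar X]$, which depend on $x$ only through $I(x)$. Set
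\begin{equation}\label{eq:tilt}
f(x,y,x'):=1+\frac{\bar y}{|\bar y|}\cdot\Sigma_x^+\big(\bar x'+b(x')-z(x)\big).
\end{equation}
For $m_x$-a.e.\ $x'$, the vector in parentheses lies in $W(x)$ and has norm at most $2r$, so $f\ge0$. Its $m_x$-mean is zero, since $m_x[b]=0$. Hence
\begin{equation}\label{eq:moments}
\int f(x,y,x')\,m_x(dx')=1,\qquad
\int\bar y\,f(x,y,x')\,\hat\P_x(dy)=\bar x'+b(x')+\bar x-z(x).
\end{equation}
Draw $(X,Y)$ from $\hat\P$. If $X\notin E$, set $Z:=X$. Otherwise draw $Z$ from the probability measure $f(X,Y,x')\,m_X(dx')$. The law $\Q$ of $(Z,Y)$ has second marginal $\nu$. As $|c(Z,Y)-c(X,Y)|\le1$ a.s., we have $c\in\L^1(\Q)$ and $\Q[c]\ge\hat\P[c]-1$. Finally, by \eqref{eq:moments},
\[
\Q\big[u(X)\bar Y\big]=\mu\big[\1_{E^c}u\bar X\big]+\int_E\mu(dx)\int u(x')\big(\bar x'+b(x')+\bar x-z(x)\big)\,m_x(dx').
\]
The measure $\1_E(x)\mu(dx)m_x(dx')$ is symmetric, being a mixture of the products $m_x\otimes m_x$, and $z(x)=z(x')$ almost everywhere for it. Integrating first in $x$ thus cancels $\bar x-z(x)$, and leaves $\mu[u\,(\bar X+b)]$. So $\Q\in\Mc_b$.
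\end{proof}

\subsection{Existence of the multipliers}

The following is a form of the Yosida--Hewitt decomposition \cite{YH}. We include its proof.

\begin{Lemma}\label{lem:YH}
Let $\Lambda$ be a continuous linear form on $\L^\infty$, $E$ a Borel set, and $\eps>0$. There are a compact $F\subset E$ with $\mu[E\setminus F]\le\eps$ and a continuous $\ell:F\to\R^{d+1}$ such that $\Lambda(b)=\mu[\ell\cdot b]$ whenever $b$ vanishes outside $F$.
\end{Lemma}

\begin{proof}
Fix $n>2\|\Lambda\|/\eps$. Call a Borel set $B$ heavy if $\Lambda(w\1_B)>n\mu[B]$ for some unit vector $w$. Heavy sets have positive measure, so a maximal disjoint family $(B_j)$ of them is countable. For finite sums we have $n\sum_j\mu[B_j]\le\Lambda(\sum_jw_j\1_{B_j})\le\|\Lambda\|$, whence $\mu[\cup_jB_j]\le\eps/2$. The set $D:=E\setminus\cup_jB_j$ contains no heavy set. Therefore $\Lambda(b)\le n\mu[|b|]$ for simple $b$ vanishing outside $D$, and then for all bounded such $b$ by uniform approximation. Since $(\L^1)^*=\L^\infty$, a bounded function $\ell$ represents $\Lambda$ on $D$. Lusin's theorem provides $F\subset D$.
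\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop}]
Fix a set $E$ from Lemma \ref{lem:slater}. By that lemma, the convex set
\[
C:=\big\{(b,t)\in\Bc_E\times\R:\ t\le\Q[c]\text{ for some }\Q\in\Mc_b\big\}
\]
contains $\{\|b\|_\infty\le r\}\times(-\infty,\hat\P[c]-1]$, so it has interior points. The point $(0,\Sbf)$ is not one of them, by definition of $\Sbf$. The Hahn--Banach theorem gives a nonzero pair $(\Lambda,a)\in\Bc_E^*\times\R$ with $at\le a\Sbf+\Lambda(b)$ on $C$. Letting $t\to-\infty$ shows that $a\ge0$. If $a=0$, then $\Lambda\ge0$ on a ball around $0$, and $\Lambda=0$, which is excluded. We may thus take $a=1$:
\begin{equation}\label{eq:HB}
\Q[c]\le\Sbf+\Lambda(b)\qquad\text{for all }b\in\Bc_E\text{ and }\Q\in\Mc_b.
\end{equation}
Extend $\Lambda$ to $\L^\infty$, and take $(F,\ell)$ from Lemma \ref{lem:YH}. As $E$ varies and $\eps=1,\frac12,\frac13,\dots$, we obtain countably many sets $F$ whose union carries $\mu$.

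Suppose that \eqref{eq:mult} fails for some optimizer $\P$. Then it fails everywhere on a Borel set $N\subset\{X,X'\in F\}$ with $\P^\circ[N]>0$, on which $Y$ and $\Delta c$ are bounded. Let $\Q$ be the law of $(X'\1_N+X\1_{N^c},Y)$ under $\P^\circ$, and set
\[
b(x):=\P^\circ\big[\1_N\bar Y\,\big|\,X'=x\big]-\P^\circ\big[\1_N\bar Y\,\big|\,X=x\big].
\]
This function is bounded and vanishes outside $F$. It satisfies $b(x)\in W(x)$, because $\bar Y\in W(X)=W(X')$ a.s.\ by \eqref{eq:paving}. For bounded Borel $u$,
\[
\mu[ub]=\P^\circ\big[\1_N\big(u(X')-u(X)\big)\bar Y\big]=\Q\big[u(X)\bar Y\big]-\mu\big[u\bar X\big].
\]
So $\Q\in\Mc_b$. The middle term vanishes when $u$ is a function of $I$, so $b\in\Bc_E$. Now \eqref{eq:HB} gives
\[
\P^\circ[\1_N\Delta c]=\Q[c]-\Sbf\le\mu[\ell\cdot b]=\P^\circ\big[\1_N\big(\ell(X')-\ell(X)\big)\cdot\bar Y\big],
\]
which contradicts the choice of $N$.
\end{proof}

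\subsection{Structure of the conditional distributions}\label{sub:direct}

We use a standard fact. If a probability measure $\rho$ has mean $x$, then
\begin{equation}\label{eq:ri}
x\in\ri\conv G\qquad\text{for every }G\subset\supp\rho\text{ with }\rho[G]=1.
\end{equation}
Otherwise, proper separation would give $v$ such that $v\cdot(Y-x)$ is nonnegative and not identically zero on $G$. But this function has mean zero, so it would vanish on $\supp\rho$.

\begin{proof}[\bf Proof of Theorem \ref{thm} (i)]
The first assertion follows from \eqref{eq:ri}. For the others, we may assume that an optimizer exists. It suffices to fix $(F,\ell)$ from Proposition \ref{prop} and to define $A_x$ for $\mu$-a.e.\ $x\in F$. Define continuous functions $\varphi,h$ on $F$ by $\ell(x)\cdot\bar y=\varphi(x)+h(x)\cdot(y-x)$. We only consider components $K$ which satisfy Assumption \ref{ass} (ii)--(iii) and $\mu_K[K]=1$. The set $F_K:=K\cap\supp(\1_F\mu_K)$ is contained in $F$, and $\mu_K[F\setminus F_K]=0$.

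\medskip
\noindent\underline{Step 1: contact sets.} For $x\in F$ and $K=I(x)$, set
\[
\Gamma_x:=\big\{y\in\cl K:\ c(x',y)-c(x,y)\le\big(\ell(x')-\ell(x)\big)\cdot\bar y\ \text{ for all }x'\in F_K\big\}.
\]
Let $\Rc_x$ be the convex set of finitely supported probability measures on $\Gamma_x$ with mean $x$, and $S_x$ the union of their supports. These objects do not depend on any optimizer.

Let $\P^*$ be optimal. Both sides of the inequality defining $\Gamma_x$ are continuous in $x'\in F_K$, so it holds on $F_K$ once it holds $\mu_K$-a.e.\ on $F$. By \eqref{eq:mult} and Fubini's theorem, $\P^*_x[\Gamma_x]=1$ for $\mu$-a.e.\ $x\in F$. Then \eqref{eq:ri} applies to $G:=\Gamma_x\cap\supp\P_x^*$, so each point of $G$ has positive weight in some convex combination of points of $G$ equal to $x$. Thus $G\subset S_x$, and
\begin{equation}\label{eq:carried}
\P_x^*[S_x]=1\qquad\text{for }\mu\text{-a.e.\ }x\in F.
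\end{equation}
If $c$ is continuous in $y$, then $\Gamma_x$ is closed, and $\supp\P^*_x=G\subset S_x$. It remains to show that $c_x(x,\cdot)$ exists and is affine on $S_x$.

\medskip
\noindent\underline{Step 2: regular points.} Integrating the definition of $\Gamma_x$ against $\rho\in\Rc_x$ gives
\begin{equation}\label{eq:key}
\rho\big[c(x',\cdot)-c(x,\cdot)\big]\le\varphi(x')-\varphi(x)-h(x')\cdot(x'-x),\qquad x'\in F_K.
\end{equation}
By \eqref{eq:carried}, for $\eta$-a.e.\ $K$, the points $x$ with $\Rc_x\ne\emptyset$ are dense in $F_K$. Let $U$ be a relatively open subset of $K$ on which all the $c(\cdot,y)$, $y\in\cl K$, are $L$-Lipschitz. Then \eqref{eq:key} and the continuity of $\varphi$ give $\varphi(x)-\varphi(x')\le(L+\max_F|h|)|x-x'|$ for all $x,x'\in F_K\cap U$. So $\varphi$ is locally Lipschitz on $F_K$. We apply in $\aff K$ the Lebesgue density theorem to $F_K$, and Rademacher's theorem to local Lipschitz extensions of $\varphi$. By Assumption \ref{ass} (iii), $\mu_K$-a.e.\ $x\in F$ is \emph{regular}, meaning that
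\begin{itemize}
\item[(a)] $\dist(x',F_K)=o(|x'-x|)$ as $x'\to x$ in $K$;
\item[(b)] for some $q$, $\varphi(x')-\varphi(x)-q\cdot(x'-x)=o(|x'-x|)$ as $x'\to x$ in $F_K$.
\end{itemize}
The set of regular points is measurable,\footnote{With $K=I(x)$, the function $\dist(z,K)$ is Borel in $x$. So is $\dist(z,F_K)$, which is less than $s$ exactly when $\mu_K[F\cap\{|X-z|<s\}]>0$. Condition (a) says that $\dist(z,F_K)-\dist(z,K)=o(|z-x|)$ as $z\to x$ along rational points of $\R^d$. Condition (b) says that there is an integer $n$ such that, for every integer $j\ge1$, some rational $q$ with $|q|\le n$ and some integer $m\ge1$ satisfy $|\varphi(x')-\varphi(x)-q\cdot(x'-x)|\le|x'-x|/j$ for $\mu_K$-a.e.\ $x'\in F$ with $|x'-x|<1/m$.} so $\mu$-a.e.\ $x\in F$ is regular. We fix such an $x$.

\medskip
\noindent\underline{Step 3: differentiation.} Let $p$ be the projection of $q-h(x)$ on the direction of $K$, and let $\rho=\sum_i\rho_i\delta_{y_i}\in\Rc_x$ with all $\rho_i>0$. By \eqref{eq:key}, (b) and the continuity of $h$,
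\[
\sum_i\rho_i\big(c(x',y_i)-c(x,y_i)\big)\le p\cdot(x'-x)+o(|x'-x|)
\]
as $x'\to x$ in $F_K$. The left side is Lipschitz near $x$, so by (a) the same holds as $x'\to x$ in $K$. Let $p_i$ be a sub-gradient of $c(\cdot,y_i)$ at $x$. The remainders $e_i(x'):=c(x',y_i)-c(x,y_i)-p_i\cdot(x'-x)$ satisfy
\[
e_i(x')\ge o(|x'-x|),\qquad\sum_i\rho_ie_i(x')\le\Big(p-\sum_i\rho_ip_i\Big)\cdot(x'-x)+o(|x'-x|).
\]
As $K$ is relatively open, this forces first $\sum_i\rho_ip_i=p$, and then $e_i(x')=o(|x'-x|)$ for each $i$. Hence $c_x(x,y)$ exists for all $y\in S_x$, and
\begin{equation}\label{eq:const}
\rho\big[c_x(x,\cdot)\big]=p\qquad\text{for all }\rho\in\Rc_x.
\end{equation}

\medskip
\noindent\underline{Step 4: the affine map.} Suppose that $\sum_ia_i\bar y_i=0$ for finitely many $y_i\in S_x$. By convexity, some $\rho\in\Rc_x$ charges all the $y_i$. Then $\rho+\eps\sum_ia_i\delta_{y_i}\in\Rc_x$ for small $\eps>0$, and \eqref{eq:const} yields $\sum_ia_ic_x(x,y_i)=0$. Therefore $\bar y\mapsto c_x(x,y)$, $y\in S_x$, extends to a linear map on $\R^{d+1}$. We define $A_x(y)$ as its value at $\bar y$.
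\end{proof}

\subsection{The converse statement}\label{sub:converse}

\begin{proof}[\bf Proof of Theorem \ref{thm} (ii)]
By the inverse function theorem, the points of $S_0$ are isolated zeros of $c_x(x_0,\cdot)-A$. So the compact set $S_0$ is finite, and $k\ge d+1$ because $\conv S_0$ has interior points. Set
\[
u(x,y):=c(x,y)-(x-x_0)\cdot A(y)-M|x-x_0|^2 .
\]
Since $c-u$ is affine in $y$, its integral under a martingale coupling depends only on the first marginal. Thus $c$ and $u$ have the same optimizers for compactly supported marginals. Choose a small ball $B_0$ around $x_0$, small disjoint balls $U_i$ around the $y_i$, and $M$ so large that $u_{xx}$ is negative definite on each $B_0\times U_i$.

At $(x_0,y_i)$ we have $u_x=0$, and $u_{xy}=c_{xy}-\nabla A$ is invertible. The implicit function theorem gives $\Ctn^1$ maps $T_i$ near $x_0$ with $T_i(x_0)=y_i$ and $u_x(x,T_i(x))=0$. Moreover $\nabla T_i=-u_{xy}^{-1}u_{xx}$ is invertible. Let $N(x)$ be the matrix with columns $(1,T_i(x))$. Since $x_0\in\interior\conv S_0$, the matrix $N(x_0)$ has rank $d+1$, and $N(x_0)a=\bar x_0$ for some $a\in(0,\infty)^k$. Then
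\[
\lambda(x):=a+N(x)^t\big(N(x)N(x)^t\big)^{-1}\big(\bar x-N(x)a\big)
\]
is $\Ctn^1$ near $x_0$, with $\lambda(x_0)=a$ and $N(x)\lambda(x)=\bar x$. Take a closed ball $B\subset B_0$ around $x_0$ such that, on a neighborhood of $B$, each $\lambda_i$ is positive and each $T_i$ is a diffeomorphism onto a subset of $U_i$.

Let $\mu_0$ have a $\Ctn^\infty$ density $f$ with support $B$. Then \eqref{eq:graphs} defines a martingale coupling $\P^*$. Its second marginal $\nu_0$ has density $\sum_i(\lambda_if/|\det\nabla T_i|)\circ T_i^{-1}$, each term being extended by zero. This density is continuous. If $c_x$ is $\Ctn^2$, then so are the $T_i$, and the density is $\Ctn^1$.

For $y\in T_i(B)$, the point $\sigma(y):=T_i^{-1}(y)$ is critical for the strictly concave function $u(\cdot,y)$, so it is its only maximizer on $B$. Hence every coupling $\P$ of $\mu_0$ and $\nu_0$ satisfies $\P[u]\le\nu_0[u(\sigma(Y),Y)]$, with equality if and only if $X=\sigma(Y)$, $\P$-a.s. This condition determines the coupling, and $\P^*$ satisfies it.
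\end{proof}

\section{Counterexamples}\label{sec:examples}

\begin{Example}[The closed support]\label{ex:support}
Let $d=1$, $\mu=\mathcal N(0,1)$, $\nu=\mathcal N(0,2)$, and $c(x,y):=x\1_{\{y=0\}}$. The martingale kernel $\P_x=\mathcal N(x,1)$ has full support, so $I=\R$, and Assumption \ref{ass} holds. Every martingale coupling has cost $0$ and is optimal. However, $c_x(x,\cdot)=\1_{\{0\}}$ is not affine on $\supp\P_x=\R$.
\end{Example}

\begin{Example}[The density of $\nu_0$]\label{ex:density}
Let $d=1$, $x_0=0$, $A=0$, $S_0=\{-2,-1,0,1,2\}$, and $c(x,y):=xH(y)$. Here $H$ is bounded and $\Ctn^1$, with $H=0$ and $H'=1$ on $S_0$. We take $H$ affine near $-1$ and near $1$, and not $\Ctn^2$ on any open subinterval of $(-\frac14,\frac14)$. The hypotheses of Theorem \ref{thm} (ii) hold. Suppose that an optimizer $\P^*$ has the form \eqref{eq:graphs}, with $\Ctn^1$ maps indexed by $i\in S_0$ such that $T_i(0)=i$ and $\lambda_i(0)>0$, and that its marginals have $\Ctn^1$ densities $f$ and $g$. We derive a contradiction.

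Choose open intervals $U_i$ around $i$, of radius less than $\frac14$, on which $H'>\frac12$, with $H$ affine on $U_{\pm1}$. Let $A_x$ be the affine function which agrees with $H$ at $T_{\pm2}(x)$. Since $0\in\supp\mu_0$, there is an open interval $J$ close to $0$ on which $f>0$, $\lambda_i>0$, $T_i\in U_i$, and $A_x$ has slope less than $\frac12$. We claim that
\begin{equation}\label{eq:swap}
(x'-x)\big(H(y')-A_x(y')\big)\ge0
\end{equation}
for all $x\in J$ and $(x',y')\in\supp\P^*$ with $T_{-2}(x)<y'<T_2(x)$. This is the exchange argument of \cite{BJ}. Let $\kappa$ be the probability measure on $\{T_{\pm2}(x)\}$ with mean $y'$. The signed measure $(\delta_{x'}-\delta_x)\otimes(\kappa-\delta_{y'})$ changes neither the marginals nor the barycenters, and its cost is minus the left side of \eqref{eq:swap}. If \eqref{eq:swap} failed at some triple, we would integrate this measure against $\mu_0(dx)\P^*(dx',dy')$ over a small neighborhood of that triple. Adding a small multiple of the result to $\P^*$ would give a strictly better martingale coupling.

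Let $i\in\{-1,0,1\}$. Taking $y'=T_i(x')$ in \eqref{eq:swap} and letting $x'\to x$ from both sides gives $H(T_i(x))=A_x(T_i(x))$. As $H-A_x$ is strictly increasing on $U_i$, \eqref{eq:swap} becomes $(x'-x)(y'-T_i(x))\ge0$ when $y'\in U_i$. The marginals have no atoms, so
\[
\nu_0\big[U_i\cap(-\infty,T_i(x))\big]=\P^*[X<x,\ Y\in U_i],\qquad x\in J.
\]
Differentiating gives $g(T_i)\,T_i'=\lambda_if>0$. Hence $T_i$ is $\Ctn^2$ on $J$, with $T_i'>0$. Now $A_x$ also interpolates $H$ at $T_{\pm1}(x)$, so its coefficients are $\Ctn^2$ in $x$. Then $H(T_0(x))=A_x(T_0(x))$ is $\Ctn^2$ in $x$, and $H$ is $\Ctn^2$ on the open interval $T_0(J)$. This contradicts the choice of $H$.
\end{Example}

\end{document}
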